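# Bounded-memory algorithms for continuous variational inequalities in $\mathbb R^n$ with a dual solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variational inequalities in $\mathbb R^n$ whose mapping is continuous and whose dual (Minty) solution set is nonempty. No monotonicity is assumed. The subgradient extragradient method of Chen, Huang and Zhang converges under these assumptions, but it stores one more half-space at every iteration, and its bound on the best residual is $O(k^{-1/2})$. We give an algorithm that never stores more than $O(n^2\ln(n+1))$ vectors. Its whole sequence converges to a solution, and after an initial period, which we bound, its best residual is $O(e^{-k/(26n)})$. Its trajectory has length $O(\sqrt{n\ln(n+1)}\,D)$, where $D$ is the distance from the initial point to the dual solution set. A second algorithm uses a known rule for chasing nested convex bodies to reduce the length to $O(\sqrt n\,D)$. It has the same rate after a longer initial period, and its memory is $e^{O(n\ln(n+1))}$, still independent of $k$. All auxiliary convex programs are assumed to be solved exactly. An example shows that the earlier method can fail to converge if it keeps only a fixed number of its latest half-spaces.

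**Keywords** Nonmonotone variational inequality · Bounded memory · Inscribed ellipsoid · Global convergence · Linear rate

## 1 Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The variational inequality VI$(F,C)$ asks for a point of

$$S:=\{x^*\in C:\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in C\}.$$

Its dual problem has the closed convex solution set

$$S_D:=\{x^*\in C:\langle F(x),x-x^*\rangle\ge0\ \ \forall x\in C\},$$

and continuity gives $S_D\subset S$.

The classical convergence proofs for the extragradient [1], projection and contraction [2] and subgradient extragradient [3] methods use the equality $S=S_D$. If only $S_D\ne\emptyset$ is known, a cluster point in $S\setminus S_D$ need not attract the whole sequence. Konnov [4] obtained a convergent subsequence in this setting. Ye and He [5] obtained convergence of the whole sequence by intersecting all the half-spaces constructed so far. Further algorithms appear in [6–8].

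Chen, Huang and Zhang [9] follow a subgradient extragradient step by a projection onto the farthest of the earlier half-spaces. They prove global convergence for continuous $F$ [9, Theorem 3.3] and an $O(k^{-1/2})$ bound for the best residual [9, Theorem 3.4]. Their projections are explicit, but iteration $k$ must store and scan $k+1$ half-spaces. The recent method of Díaz Millán [10] needs only three half-spaces, but it assumes maximal monotonicity and an oracle for the dual gap.

Two other lines of work are relevant. First, Anagnostides, Farina, Sandholm and Zhang [11] find an $\varepsilon$-solution in time polynomial in $n$ and $\ln(1/\varepsilon)$ when $S_D\neq\emptyset$, $F$ is Lipschitz continuous and $C$ is compact. Soleymani, Farina and Jaillet [12] need $O(n\ln(1/\varepsilon))$ calls to a resolvent oracle. These results concern a prescribed tolerance, rather than convergence of an infinite sequence to one solution. Second, algorithms for chasing nested convex bodies [13–15] select points of a decreasing sequence of sets with bounded total movement, the optimal order being $\sqrt n$ [15]. Applied to the sets cut out by the accumulated half-spaces, they give trajectories of finite length, but those sets have an ever longer description.

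In this paper we bound the memory and improve the rate at the same time. Assume only that $F$ is continuous and $S_D\ne\emptyset$, and put $D=\operatorname{dist}(x^0,S_D)$. Algorithm 3.1 uses the line search and the residual $\|x^k-y^k\|$ of [9], needs no knowledge of $D$, and has the following properties.

1. It stores $O(n^2\ln(n+1))$ vectors, however long it runs.
2. Its whole sequence converges to a solution, with length $O(\sqrt{n\ln(n+1)}\,D)$.
3. Its best residual is $O(De^{-k/(26n)})$ for $k\ge k_0$. Up to logarithmic factors, $k_0$ is of order $n^2$.

Algorithm 3.2 has length $O(\sqrt n\,D)$ and the same rate, with a memory bound and an initial period that are exponential in $n\ln(n+1)$. To our knowledge, no earlier method combines convergence of the whole sequence, a linear rate and memory independent of $k$ under these assumptions.

Several ingredients are borrowed. The recursion on slices along the thin directions of a body is due to Argue, Bubeck, Cohen, Gupta and Lee [13]. We follow the form given by Bubeck, Klartag, Lee, Li and Sellke [14], who also introduced padding and a strongly convex weight to shorten the path. Cutting at centers of inscribed ellipsoids is due to Tarasov, Khachiyan and Erlikh [16], and Lemma 2.3 adapts Khachiyan's inequality [17]. Blanchard, Zhang and Jaillet [18] save memory by letting a recursive call return a single aggregated cut. What we add is a compression step that bounds the memory over an infinite run, a local search whose linear progress survives the moves of the recursion, and a way to steer the recursion by an arbitrary chasing rule.

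The results are theoretical. Memory is counted in real vectors, auxiliary problems are solved exactly, and the constants are large.

Section 2 contains the geometric lemmas. Section 3 presents the two algorithms with their convergence and complexity analysis. Section 4 gives the example.

## 2 Preliminaries

We write $B(c,\rho)$ for a closed ball and $\Pi_C$ for the projection onto $C$. All half-spaces are closed.

**Lemma 2.1** [9, Lemma 2.1] *For every $x\in\mathbb R^n$:*

(i) *$\langle x-\Pi_C(x),z-\Pi_C(x)\rangle\le0$ for all $z\in C$;*

(ii) *the function $\lambda\mapsto\|x-\Pi_C(x-\lambda F(x))\|/\lambda$ is nonincreasing on $(0,\infty)$.*

Let $P$ and $Q$ be disjoint nonempty closed convex sets, with $Q$ compact. For a nearest pair $(\bar p,\bar q)\in P\times Q$, put

$$\operatorname{sep}(P,Q):=\{x:\langle\bar q-\bar p,x-\bar p\rangle\le0\}.$$

This half-space contains $P$ and misses $Q$.

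Let $A$ be an affine subspace of dimension $m\ge1$, let $A_0=A-A$, and let $\mathbb B$ be the unit ball of $A_0$. A *body* in $A$ is a compact convex set with nonempty interior relative to $A$. An *ellipsoid* in $A$ is a set $E=u+\Sigma\mathbb B$, where $u\in A$ and $\Sigma$ is symmetric and positive definite on $A_0$.

**Definition 2.1** Let $c\in A$ and $\alpha\ge0$. A *$(c,\alpha)$-ellipsoid* of a body $G$ is an ellipsoid $E=u+\Sigma\mathbb B\subset G$ that maximizes

$$\varphi(E):=\ln\det\Sigma-\alpha\|u-c\|^2.$$

A maximizer exists by compactness. For $\alpha=0$ it is the John ellipsoid of $G$. All bodies used below are intersections of a ball with half-spaces, so finding it is a convex determinant maximization problem.

**Lemma 2.2** *Let a body in $\mathbb R^n$ be the intersection of a ball $W$ with finitely many half-spaces. All but at most $n(n+3)/2$ of these half-spaces can be deleted without changing the John ellipsoid.*

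*Proof* Map the John ellipsoid affinely onto $\mathbb B$. By John's theorem and its converse [19, 20], $\mathbb B$ is the John ellipsoid of a body $G\supset\mathbb B$ if and only if there are at most $n(n+3)/2$ unit vectors $v_i\in\partial G$ and weights $c_i>0$ with $\sum c_iv_i=0$ and $\sum c_iv_iv_i^T=I$. For each $v_i$ that is not on the boundary of the image of $W$, keep one half-space whose boundary contains $v_i$. The criterion then holds for the enlarged body. □

The next lemma shows that a cut near the center lowers $\varphi$ by a fixed amount and also pays for the movement of the center.

**Lemma 2.3** *Let $E=u+\Sigma\mathbb B$ be a $(c,\alpha)$-ellipsoid of $G$, and let $0\ne a\in A_0$. Every ellipsoid $E'$, with center $u'$, contained in $G\cap\{x:\langle a,x-u\rangle\le\|\Sigma a\|/8\}$ satisfies*

$$\varphi(E')\le\varphi(E)-\frac1{13}-\frac\alpha2\|u'-u\|^2.$$

*Proof* We claim that $G$ contains an ellipsoid $E''$ with center $(u+u')/2$ and

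$$\operatorname{vol}E''\ge\tfrac{25}{24}\sqrt{\operatorname{vol}E\cdot\operatorname{vol}E'}.$$

Since $\|\Sigma a\|=\max_{x\in E}\langle a,x-u\rangle$, the hypothesis on $E'$ and the claim are affinely invariant. Choose coordinates in which

$$E=-z+\Delta^{-1}\mathbb B,\qquad E'=z+\Delta\mathbb B,$$

with $\Delta$ diagonal and positive definite, and normalize $\|a\|=1$ in these coordinates. Let $t$ be the least diagonal entry of $\Delta$.

If $t\le3/4$, take $E''=\frac12(\Delta+\Delta^{-1})\mathbb B\subset\frac12(E+E')$. Its volume is at least $\frac12(t+t^{-1})\operatorname{vol}\mathbb B\ge\frac{25}{24}\operatorname{vol}\mathbb B$.

If $t>3/4$, the hypothesis reads $2\langle a,z\rangle+\|\Delta a\|\le\|\Delta^{-1}a\|/8$. Hence $2\|z\|\ge t-1/(8t)\ge7/12$. The support function $h$ of $G$ satisfies

$$h(b)-\langle b,z\rangle\ge\|\Delta b\|,\qquad h(b)+\langle b,z\rangle\ge\|\Delta^{-1}b\|.$$

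Thus $h\ge0$, and multiplying the two inequalities gives $h(b)^2\ge\|b\|^2+\langle b,z\rangle^2$. Therefore $G$ contains $E''=(I+zz^T)^{1/2}\mathbb B$, whose volume is $\sqrt{1+\|z\|^2}\operatorname{vol}\mathbb B\ge\frac{25}{24}\operatorname{vol}\mathbb B$. This proves the claim.

In the original coordinates, the parallelogram identity now gives

$$\varphi(E)\ge\varphi(E'')\ge\frac{\varphi(E)+\varphi(E')}2+\ln\frac{25}{24}+\frac\alpha4\|u'-u\|^2.$$

Since $2\ln(25/24)\ge2/25>1/13$, the lemma follows. □

**Lemma 2.4** *Let $G\subset A\cap B(c,2\rho)$ be a body, let $M\ge\max\{m,2\}$, and let $\alpha=M/(2\rho^2)$. If $E=u+\Sigma\mathbb B$ is a $(c,\alpha)$-ellipsoid of $G$, then $G\subset u+15M\Sigma\mathbb B$.*

*Proof* Take $x\in G\setminus\{u\}$, and put $\Lambda=\|\Sigma^{-1}(x-u)\|$ and $t=1/M$. In coordinates where $E=\mathbb B$, the set $(1-t)E+t[u,x]\subset G$ contains a right cylinder of radius $1-t$ and height $t\Lambda$. The ellipsoid inscribed in this cylinder has center $u+\frac t2(x-u)$ and volume

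$$\frac{t\Lambda}2(1-t)^{m-1}\operatorname{vol}E\ge\frac{\Lambda}{2eM}\operatorname{vol}E.$$

By convexity, its penalty exceeds that of $E$ by at most $\frac t2\alpha\|x-c\|^2\le1$. The optimality of $E$ yields $\Lambda\le2e^2M<15M$. □

## 3 Main results

The following two conditions are assumed throughout this section.

**Condition 3.1** $S_D\ne\emptyset$.

**Condition 3.2** $F:\mathbb R^n\to\mathbb R^n$ is continuous.

A half-space is called *valid* if it contains $S_D$. Fix $\mu>0$ and $\eta,\sigma\in(0,1)$, and put

$$\kappa:=\frac{1-\sigma}{1+\sigma},\qquad \operatorname{res}(x):=\|x-\Pi_C(x-\mu F(x))\|.$$

The function $\operatorname{res}$ is continuous and its zero set is $S$. Both algorithms use $F$ and $C$ only through the following step.

**Procedure Cut$(x)$.** Let $\lambda$ be the largest of $\mu,\mu\eta,\mu\eta^2,\dots$ for which $y=\Pi_C(x-\lambda F(x))$ satisfies

$$\lambda\|F(x)-F(y)\|\le\sigma\|x-y\|.\tag{3.1}$$

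If $x=y$, stop the whole algorithm, since $x\in S$. Otherwise return $y$ and

$$H:=\Big\{z:\langle g,z-x\rangle\le-\frac\kappa2\|x-y\|\,\|g\|\Big\},\qquad g:=x-y-\lambda\big(F(x)-F(y)\big).$$

Here (3.1) is the line search of [9], and $g$ is the usual projection and contraction direction [2].

**Lemma 3.1** *The line search terminates. If $x\ne y$, then:*

(i) *$g\neq0$, and $\langle g,x-p\rangle\ge\kappa\|x-y\|\|g\|$ for all $p\in S_D$;*

(ii) *$\operatorname{dist}(x,H)=\frac\kappa2\|x-y\|$, and $B(p,\frac\kappa2\|x-y\|)\subset H$ for all $p\in S_D$;*

(iii) *$\operatorname{res}(x)\le\max\big\{\|x-y\|,\ \frac\mu\sigma\sup_{\|z-x\|\le\|x-y\|/\eta}\|F(z)-F(x)\|\big\}$.*

*Proof* If $x\in S$, then $\lambda=\mu$ is accepted. If $x\notin C$, then as $\lambda\to0$ the two sides of (3.1) tend to $0$ and to $\sigma\operatorname{dist}(x,C)>0$. If $x\in C\setminus S$, then $F(y)\to F(x)$, while $\|x-y\|/\lambda\ge\operatorname{res}(x)/\mu>0$ by Lemma 2.1(ii). In every case the search terminates.

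For $p\in S_D$, add the inequalities $\langle x-\lambda F(x)-y,y-p\rangle\ge0$ and $\lambda\langle F(y),y-p\rangle\ge0$. This gives $\langle g,y-p\rangle\ge0$. By (3.1),

$$\langle g,x-y\rangle\ge(1-\sigma)\|x-y\|^2,\qquad\|g\|\le(1+\sigma)\|x-y\|.$$

This proves (i), and (ii) follows.

If $\lambda=\mu$, then (iii) is immediate. Otherwise $z=\Pi_C(x-\lambda\eta^{-1}F(x))$ was rejected. Lemma 2.1(ii) gives $\|x-z\|\le\|x-y\|/\eta$ and

$$\frac{\operatorname{res}(x)}\mu\le\frac{\|x-z\|}{\lambda\eta^{-1}}<\frac{\|F(x)-F(z)\|}\sigma.\qquad\square$$

### 3.1 An algorithm with polynomial memory

Define

$$M:=\lceil300\,n\ln(n+1)\rceil,\qquad T:=13M+1,\qquad\theta:=T^{-8},\qquad\delta:=\frac{\theta}{30M\sqrt n}.$$

Then $M\ge208$, $T\le14M\le(n+1)^{15}$ and $16/\delta\le T^{10}$. Consequently,

$$n\ln(16/\delta)\le M/2.\tag{3.2}$$

The algorithm has three global variables: the counter $k$, a radius $R$, and a list $\mathcal B$ of half-spaces, whose intersection is denoted by $\Omega$. All iterates after $x^0$ are produced by the procedure Probe, which searches a small ball. The procedure Exclude decides where to probe. Either procedure may run forever.

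---

**Algorithm 3.1**

**Step 1.** Choose $x^0\in\mathbb R^n$ and obtain $y^0,H_0$ from Cut$(x^0)$. Set $\mathcal B:=\{H_0\}$, $R:=R_0:=\kappa\|x^0-y^0\|$ and $k:=1$.

**Step 2.** Call Exclude$(\mathbb R^n,x^0,R)$. If it returns, set $R:=2R$ and repeat Step 2.

**Procedure Probe$(u)$**

**P1.** Set $r:=R/k^2$. If $\Omega\cap B(u,r/2)=\emptyset$, return $\operatorname{sep}(\Omega,B(u,r/2))$.

**P2.** Let $E_k$ be the John ellipsoid of $\Omega\cap B(u,r)$, and let $x^k$ be its center. Reduce $\mathcal B$ to at most $n(n+3)/2$ members without changing this ellipsoid (Lemma 2.2).

**P3.** Obtain $y^k,H_k$ from Cut$(x^k)$. Add $H_k$ to $\mathcal B$, set $k:=k+1$, and go to P1.

**Procedure Exclude$(A,c,\rho)$**, where $A\ni c$ is an affine subspace of dimension $m$

**E1.** If $m=0$, return the output of Probe$(c)$. Otherwise fix $Q:=A\cap B(c,\rho)$ for the whole call, and start an empty list $\mathcal P$ of half-spaces. Write $P$ for the intersection of its current members and $K$ for $Q\cap P$.

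**E2** (start of a phase). Set $G:=A\cap B(c,2\rho)$ and $\alpha:=M/(2\rho^2)$.

**E3.** Compute a $(c,\alpha)$-ellipsoid $E=u+\Sigma\mathbb B$ of $G$. Let $N$ be the span of the eigenvectors of $\Sigma$ with eigenvalues at most $\delta\rho$. If $\dim N=m$, go to E6.

**E4.** Add the output of Exclude$(u+N,u,\theta\rho)$ to $\mathcal P$. If now $K=\emptyset$, return $\operatorname{sep}(P,Q)$.

**E5.** Choose a unit vector $a\in A_0\cap N^\perp$ such that $\langle a,x-u\rangle\le0$ on $K$. Set $G:=G\cap\{x:\langle a,x-u\rangle\le\delta\rho/8\}$ and go to E3.

**E6** (compression). For an orthonormal basis $e_1,\dots,e_m$ of $A_0$, put

$$Q_i^\pm:=\{x\in Q:\pm\langle e_i,x-u\rangle\ge\theta\rho/\sqrt n\}.$$

Replace $\mathcal P$ by the list of the half-spaces $\operatorname{sep}(P,Q_i^\pm)$ for the nonempty sets $Q_i^\pm$. Set $c:=u$ and $\rho:=\theta\rho$, and go to E2.

---

**Remark 3.1** The scale is reduced in two ways. A recursive call in E4 lowers the dimension, so it can be nested only $n$ times. Step E6 keeps the dimension, but it overwrites the old data. This is why the memory remains bounded while the scale tends to zero.

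Suppose that the algorithm does not stop in Step 1. Put $D:=\operatorname{dist}(x^0,S_D)$ and $p:=\Pi_{S_D}(x^0)$. Lemma 3.1(i) gives $0<R_0\le D$.

By Lemma 3.1(ii), $\Omega$ always contains $S_D$ and a ball around $p$. If $\Omega$ meets $B(u,r/2)$, then $\Omega\cap B(u,r)$ therefore has nonempty interior. Thus Probe is well defined, and its output is a valid half-space that misses $B(u,R/(2k^2))$, where $k$ is the counter at the time of return.

**Lemma 3.2** *Every step of Exclude is well defined. If a call returns, its output is a valid half-space that misses the set $A\cap B(c,\rho)$ given by its arguments. In each phase, with center $c$ and radius $\rho$:*

(i) *$K\subset B(c,\rho)$, and the first execution of E3 gives $u=c$ and $N=\{0\}$;*

(ii) *E3 is executed at most $T$ times, and its successive centers satisfy $\sum_i\|u_{i+1}-u_i\|^2\le4\rho^2$.*

*Proof* We use induction on $m$. The case $m=0$ was just discussed. For $m\ge1$ we show that, at every execution of E3, the members of $\mathcal P$ are valid and

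$$\emptyset\ne K\subset B(c,\rho),\qquad K+(\delta\rho/8)\mathbb B\subset G.\tag{3.3}$$

This holds at the beginning of the call. Whenever it holds, $G$ is a body, and Lemma 2.4 gives

$$K\subset u+15M\Sigma\mathbb B.\tag{3.4}$$

Suppose that $\dim N<m$. By (3.4), $K\cap(u+N)\subset B(u,15M\delta\rho)\subset B(u,\theta\rho)$. If the call in E4 returns, the induction hypothesis shows that its output is valid and that the new $K$ misses $u+N$. If this $K$ is empty, then $\operatorname{sep}(P,Q)$ is valid and misses $Q$. Otherwise, the direction from $K$ to $u+N$ along a shortest segment has the properties required in E5. The update of $G$ preserves (3.3).

Suppose that $\dim N=m$. By (3.4), $K\subset B(u,15M\delta\rho)$. Since $\theta\rho/\sqrt n=30M\delta\rho$, every $Q_i^\pm$ misses $P$, so E6 is well defined. The new half-spaces contain the old $P$. Hence they are valid and the new $K$ is nonempty. The new $K$ misses every $Q_i^\pm$, so it lies in $B(u,\theta\rho)$. Thus (3.3) holds at the start of the next phase.

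At the start of a phase, the ball $G$ is itself the maximizer, and $\varphi=m\ln(2\rho)$. This proves (i). Later in the phase, (3.3) shows that the maximum of $\varphi$ is at least $m\ln(\delta\rho/8)-M/2$. By (3.2), its total decrease is at most $M$.

In E5 we have $a\perp N$, so $\|\Sigma a\|>\delta\rho$ and Lemma 2.3 applies. Summing its inequality shows that there are at most $13M$ cuts and that $\sum_i\|u_{i+1}-u_i\|^2\le2M/\alpha=4\rho^2$. This proves (ii). □

An execution of Step 2 will be called a *run*. A run that returns proves that $D>R$. Therefore

$$R\le2D,\qquad\sum_{\text{runs}}R\le4D,\qquad\#\{\text{runs}\}\le\nu:=2+\log_2(D/R_0).\tag{3.5}$$

We organize a run as a tree whose nodes are its phases and its calls of Probe, called *probes*. Each execution of E3 gives the current phase one *child* with center $u$. This child is a probe if $N=\{0\}$, the first phase of the recursive call if $0<\dim N<m$, and the next phase of the same call if $\dim N=m$. A phase of radius $\rho$ has at most $T$ children, and those that are phases have radius $\theta\rho$.

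**Lemma 3.3** *Consider a phase with center $c$ and radius $\rho$, after finitely many steps of the algorithm. The centers of the probes descending from it lie in $B(c,3\rho)$. The closed polygon that starts at $c$ and visits them in order has length at most $8\sqrt M\rho$.*

*Proof* We use induction on the height of the finite subtree. The centers of the children lie in $B(c,2\rho)$. Since $2\rho+3\theta\rho\le3\rho$, the first assertion follows.

By Lemma 3.2 and the Cauchy–Schwarz inequality, the closed polygon through the centers of the children has length at most $2\sqrt{13M}\rho+2\rho$. Insert at each vertex the closed polygon of the corresponding child. By the triangle inequality, the required length is at most

$$\big(2\sqrt{13M}+2+8\sqrt M\,T\theta\big)\rho\le8\sqrt M\rho.\qquad\square$$

**Lemma 3.4** *Let $k\ge1$, and consider a phase of radius at most $R$ in a run of radius $R$. While the counter is at most $k$, at most $\max\{T,2\sqrt k\}$ probes descending from this phase are started.*

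*Proof* Let $s\ge1$ be the least integer with $\theta^s\le1/(2k^2)$. A descendant phase at depth $s$, with center $c$, has radius at most $R/(2k^2)$. By Lemma 3.2(i), its first child is Probe$(c)$ and its set $K$ lies in $B(c,R/(2k^2))$. If this probe returns while the counter is at most $k$, its output misses $K$, and the call ends in E4.

Thus a phase at depth $s$ has only one child, and there are at most $T^s$ probes. If $s=1$, this number is $T$. If $s\ge2$, then $T^{8(s-1)}<2k^2$, and

$$T^s\le T^{2(s-1)}<(2k^2)^{1/4}\le2\sqrt k.\qquad\square$$

We can now prove global convergence.

**Theorem 3.1** *Under Conditions 3.1 and 3.2, Algorithm 3.1 stores at most $O(n^2\ln(n+1))$ vectors and scalars at any time, apart from the work space of auxiliary problems whose size depends only on $n$. It either stops at a solution or generates infinite sequences satisfying*

$$\frac\kappa2\sum_{k=0}^\infty\|x^k-y^k\|\le\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le33\sqrt M\,D.\tag{3.6}$$

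*In the second case, $\{x^k\}$ and $\{y^k\}$ converge to the same solution of VI$(F,C)$.*

*Proof* The list $\mathcal B$ has at most $n(n+3)/2+1$ members. Each recursive call lowers the dimension, so at most $n$ calls with $m\ge1$ are active. Each of them holds at most $2n+T$ half-spaces in $\mathcal P$, at most $T$ half-spaces describing $G$, and $O(n)$ further vectors and scalars. This gives the memory bound.

Let $Z_k$ be the number of probes started while the counter is at most $k$. By (3.5) and Lemma 3.4,

$$Z_k\le\nu\max\{T,2\sqrt k\}.\tag{3.7}$$

Every phase begins with a probe of its own, so the number of phases is finite for each $k$ as well. Each execution of P1 either ends a probe or leads to a new iterate. Hence every iterate is reached in finitely many steps, unless Cut stops the algorithm at a solution.

Assume that the sequence is infinite. For $k\ge1$, let $v^k$ be the center of the probe that produces $x^k$. Let $R_k$ be the value of $R$ at that time, and let $r_k=R_k/k^2$. Put $v^0=x^0$ and $r_0=0$. Then $\|x^k-v^k\|\le r_k$. Every run has center $x^0$, so Lemma 3.3 and (3.5) give

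$$\sum_k\|v^{k+1}-v^k\|\le32\sqrt M\,D,\qquad2\sum_kr_k\le\frac{2\pi^2}3D\le7D.$$

Since $7\le\sqrt M$, the second inequality in (3.6) follows.

The half-space $H_k$ belongs to $\mathcal B$ when $x^{k+1}$ is computed, so $x^{k+1}\in H_k$. Lemma 3.1(ii) gives the first inequality in (3.6).

Consequently $\{x^k\}$ converges to some $\bar x$, and $\|x^k-y^k\|\to0$. By Lemma 3.1(iii) and the continuity of $F$ at $\bar x$, we have $\operatorname{res}(x^k)\to0$. Therefore $\operatorname{res}(\bar x)=0$, that is, $\bar x\in S$. □

We turn to the complexity. A change of probe may undo some progress, but the loss is only a polynomial factor in $k$, and (3.7) shows that changes are rare.

**Theorem 3.2** *Assume Conditions 3.1 and 3.2, and let Algorithm 3.1 generate an infinite sequence. There is an absolute constant $c_0$ such that, for every*

$$k\ge k_0:=c_0\big(n\nu\ln(n\nu)\big)^2,\qquad\nu=2+\log_2\frac{D}{\kappa\|x^0-y^0\|},$$

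*we have*

$$\min_{0\le i<k}\|x^i-y^i\|\le\frac{4D}\kappa\exp\Big(-\frac{k}{26n}\Big).\tag{3.8}$$

*For such $k$, the number of auxiliary problems solved up to the computation of $x^k$ is $O(k)$.*

*Proof* Keep the preceding notation, and put $W_i=B(v^i,r_i)$ and $b_i=(\operatorname{vol}E_i/\operatorname{vol}\mathbb B)^{1/n}$. Let $\Omega_i$ be the set $\Omega$ just after the reduction in P2 at iteration $i$. Then $E_i$ is the John ellipsoid of $\Omega_i\cap W_i$. By P1, there is a point $z_i\in\Omega_i\cap B(v^i,r_i/2)$. By Lemma 3.3, $W_i\subset B(x^0,4R_i)$.

We first record a consequence of convexity. If $\varrho\ge4R_i$ and $X\subset\Omega_i\cap B(x^0,\varrho)$, then

$$z_i+\frac{r_i}{4\varrho}(X-z_i)\subset\Omega_i\cap W_i.\tag{3.9}$$

Indeed, the set on the left lies in $\Omega_i$, and its points are within $r_i/2$ of $z_i$.

Suppose that $x^i$ and $x^{i+1}$ come from the same probe. Then $W_{i+1}\subset W_i$, so $E_{i+1}\subset\Omega_i\cap W_i\cap H_i$. Lemma 2.3 with $\alpha=0$ gives

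$$b_{i+1}\le e^{-1/(13n)}b_i.$$

Suppose that they come from different probes. Applying (3.9) with $X=E_{i+1}$ and $\varrho=4R_{i+1}$ gives

$$b_{i+1}\le16\,i^2\,\frac{R_{i+1}}{R_i}\,b_i.$$

Let $\ell\le Z_k-1$ be the number of indices $1\le i<k$ of the second kind. Since $b_1\le R_1$, multiplying these inequalities yields

$$b_k\le R_k(16k^2)^\ell\exp\Big(-\frac{k-1-\ell}{13n}\Big).\tag{3.10}$$

Now put $\varepsilon=\frac\kappa2\min_{i<k}\|x^i-y^i\|$, so that $\varepsilon\le D/2$. By Lemma 3.1(ii), $B(p,\varepsilon)\subset\Omega_k\cap B(x^0,8D)$. Using (3.9) with $\varrho=8D$, we obtain $b_k\ge\varepsilon R_k/(32Dk^2)$. Combining this with (3.10) and $16e^{1/13}<18$ gives

$$\min_{0\le i<k}\|x^i-y^i\|\le\frac{4D}\kappa(18k^2)^{Z_k}\exp\Big(-\frac k{13n}\Big).\tag{3.11}$$

Put $q=n\nu$, so that $q\ge n+1$ and $T=O(n\ln q)$. By (3.7), the inequality $Z_k\ln(18k^2)\le k/(26n)$ holds as soon as

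$$26\,qT\ln(18k^2)\le k\qquad\text{and}\qquad52\,q\ln(18k^2)\le\sqrt k.$$

Both inequalities hold for $k\ge c_0(q\ln q)^2$ if $c_0$ is large enough. This proves (3.8).

Finally, each iterate and each node of the tree require $O(1)$ auxiliary problems, except that a compression requires $O(n)$. There are at most $2Z_k$ nodes. The total is therefore $O(k+nZ_k)$, which is $O(k)$ for $k\ge k_0$. □

**Remark 3.2** Theorems 3.1 and 3.2 have the hypotheses of [9, Theorems 3.3 and 3.4]. No error bound or Lipschitz condition is used. If $F$ is locally Hölder continuous, Lemma 3.1(iii) shows that $\min_{i<k}\operatorname{res}(x^i)$ also decreases at a linear rate. We claim no rate for $\|x^k-\bar x\|$.

**Remark 3.3** The dimension-free order $k^{-1/2}$ of [9] can be retained for small $k$. Put $d_k=\kappa\|x^k-y^k\|$, and precede Algorithm 3.1 by $M$ steps $x^{k+1}=x^k-d_kg^k/\|g^k\|$, with $g^k$ taken from Cut$(x^k)$. Lemma 3.1(i) gives $\|x^{k+1}-p\|^2\le\|x^k-p\|^2-d_k^2$. Hence $\sum_{k<M}d_k^2\le D^2$ and $\operatorname{dist}(x^M,S_D)\le D$. Together with (3.6), this gives $\sum_kd_k\le67\sqrt MD$. Thus $\min_{i<k}d_i\le67D/\sqrt k$ for every $k\ge1$.

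### 3.2 A steered algorithm with a shorter trajectory

We now show that any rule for chasing nested bodies can be used with bounded memory and a linear rate, at the cost of a constant factor in its length bound.

**Condition 3.3** A deterministic online rule with a constant $\Gamma\ge1$ is available. Given bodies $B(c,\rho)\supset G_0\supset G_1\supset\cdots$ in $\mathbb R^n$, it selects $s_t\in G_t$ using only $c,\rho,G_0,\dots,G_t$, and

$$\|s_0-c\|+\sum_t\|s_{t+1}-s_t\|\le\Gamma\rho.$$

Nested convex body chasing in Euclidean space has an $O(\sqrt n)$-competitive algorithm [15]. Since the offline cost is at most $\rho$, Condition 3.3 holds with $\Gamma=O(\sqrt n)$. (A randomized rule can be replaced by its expectation.)

Such a rule need not select central points, so it gives no useful bound on the number of cuts. We therefore move its point slightly toward the center of the ellipsoid. Define

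$$M':=\lceil c_1n^2\ln(n+1)\rceil,\qquad\tau:=\frac1{\sqrt{M'}},\qquad T':=(8M')^{3n},$$

$$\theta':=\frac1{8\sqrt M\,T'},\qquad\delta':=\frac{\theta'}{30M'\sqrt n}.$$

Since $\ln(32/(\tau\delta'))=O(n\ln M')$, we can fix an absolute constant $c_1\ge300$ such that

$$n\ln\frac{32}{\tau\delta'}\le\frac{M'}2.\tag{3.12}$$

---

**Algorithm 3.2**

Run Algorithm 3.1, changing only the first phase of the outermost call in each run. In that phase, use $M',\theta',\delta'$ in place of $M,\theta,\delta$, and put $\gamma:=\tau\delta'R/16$. Present the successive sets $G\subset B(x^0,2R)$ to the rule of Condition 3.3, and let $s\in G$ be its current point. Replace E4 and E5 by the following steps.

**E4′.** Set $w:=(1-\tau)s+\tau u$. Add the output of Exclude$(w+N,w,\theta'R)$ to $\mathcal P$. If now $K=\emptyset$, return $\operatorname{sep}(P,Q)$.

**E5′.** Choose a unit vector $a\perp N$ such that $\langle a,x-w\rangle\le0$ on $K$, and set $G:=G\cap\{x:\langle a,x-w\rangle\le\gamma\}$. If $\langle a,w-u\rangle+\gamma\le\|\Sigma a\|/8$, go to E3. Otherwise keep $E$ and $N$, and go to E4′.

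---

In the modified phase, each execution of E4′ or E6 creates one child, with center $w$ or $u$ respectively.

**Lemma 3.5** *The modified phase is well defined and has at most $T'$ children. If the outermost call returns, its output is valid and misses $B(x^0,R)$. The centers of all probes of the run lie in $B(x^0,3R)$, and every closed polygon from $x^0$ through an initial part of them has length at most $(2\Gamma+15)R$.*

*Proof* We show that, whenever E4′ or E6 is entered,

$$K\neq\emptyset,\qquad K+\gamma\mathbb B\subset G,\qquad u+\tfrac18\Sigma\mathbb B\subset G\subset u+15M'\Sigma\mathbb B.\tag{3.13}$$

The first two properties hold initially and are preserved by E4′ and E5′. The last two inclusions hold after E3, by Lemma 2.4. If E5′ keeps $E$, its new half-space contains $u+\frac18\Sigma\mathbb B$, so they remain true.

Since $w\in G$, (3.13) gives $K\cap(w+N)\subset B(w,30M'\delta'R)\subset B(w,\theta'R)$. Hence the vector $a$ exists, and the assertions about E6 and the output follow as in Lemma 3.2.

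When E5′ passes to E3, Lemma 2.3 applies to the body for which $E$ was last computed. By (3.12), the total decrease of $\varphi$ is at most $n\ln(2R/\gamma)+M'/2\le M'$. As in Lemma 3.2, the center $u$ changes at most $13M'$ times and the sum of its squared displacements is at most $4R^2$. Thus $u$ travels at most $2\sqrt{13M'}R$.

Next we count all cuts. By convexity and (3.13), $G\supset w+\frac\tau8\Sigma\mathbb B$. With $v=\Sigma a/\|\Sigma a\|$, the body $G$ therefore contains

$$w+\tfrac\tau8\Sigma\big(\tfrac34v+\tfrac14\mathbb B\big).$$

On this ellipsoid, $\langle a,x-w\rangle\ge\tau\|\Sigma a\|/16>\gamma$, so E5′ removes it. By (3.13), its volume is at least $(\tau/(480M'))^n\operatorname{vol}G$. The body $G$ starts as a ball of radius $2R$ and always contains a ball of radius $\gamma$. Hence the number of cuts is at most

$$\Big(\frac{480M'}\tau\Big)^nn\ln\frac{2R}\gamma\le\big(480M'^{3/2}\big)^n\frac{M'}2\le T'-1.$$

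So there are at most $T'$ children.

The points $w$, starting from $x^0$, travel at most $2\Gamma R+2\tau\sqrt{13M'}R\le(2\Gamma+8)R$. A final move to $u$ and the return to $x^0$ add at most $6R$. Every child is a probe or an unmodified phase of radius $\theta'R$. By Lemma 3.3, the children add at most $8\sqrt M\,T'\theta'R=R$, and their probes lie within $2R+3\theta'R\le3R$ of $x^0$. □

**Theorem 3.3** *Under Conditions 3.1–3.3, Algorithm 3.2 stores at most $e^{O(n\ln(n+1))}$ vectors and scalars, apart from the work space of the auxiliary problems and of the rule. The rule receives at most $T'$ sets in each run. The algorithm either stops at a solution or generates a sequence converging to a solution, with*

$$\frac\kappa2\sum_{k=0}^\infty\|x^k-y^k\|\le\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le(8\Gamma+67)D.$$

*In the second case, (3.8) holds for all $k\ge c_0\big(n\nu T'\ln(n\nu T')\big)^2$. In particular, the rule of [15] gives length $O(\sqrt n\,D)$.*

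*Proof* The modified phase stores $O(T'+n)$ vectors and scalars, and $T'=e^{O(n\ln(n+1))}$. Its ordered list of cuts determines all the sets presented to the rule. The other phases are unchanged.

By Lemma 3.5, (3.5) remains valid. Applying Lemma 3.4 to each child of the modified phase gives

$$Z_k\le\nu T'\max\{T,2\sqrt k\}.$$

The proof of Theorem 3.1, with Lemma 3.5 in place of Lemma 3.3, bounds the length by $4(2\Gamma+15)D+7D$. It also gives the bound on the sum of the residuals and the convergence to a solution.

The proof of (3.11) uses only the procedure Probe, the bound $R\le2D$, and the inclusion $W_i\subset B(x^0,4R_i)$. All of these are unchanged. The rest of the proof of (3.8) applies with $\nu T'$ in place of $\nu$. □

## 4 An example

The most direct way to bound the memory of [9, Algorithm 3.2] is to keep only its latest half-spaces. The following example shows that this can destroy convergence, even in the plane.

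**Example 4.1** Identify $\mathbb R^2$ with $\mathbb C$. Let $C=\mathbb R^2$ and

$$F(x)=\mathrm i\big(x-\Pi_{B(0,1)}(x)\big)=\mathrm i\,\psi(x)\,x,\qquad\psi(x):=\max\{0,1-1/|x|\},$$

with $\psi(0)=0$. This mapping is nonexpansive. Since $\langle F(x),x\rangle=0$, we have $0\in S_D$.

Take $\mu\le\sigma$, so that the line search always accepts $\mu$. Then [9, Algorithm 3.2] computes

$$y^k=x^k-\mu F(x^k),\qquad z^k=x^k-\mu F(y^k),$$

and projects $z^k$ onto the farthest of the half-planes $\widehat H_j=\{x:\langle F(y^j),x-y^j\rangle\le0\}$ with $j\le k$. Fix an integer $\ell\ge0$ and allow only the indices $j\ge k-\ell$. Put $\epsilon_k=\psi(x^k)$, and choose $x^0$ with $0<\epsilon_0\le1/(8(\ell+1))$.

We show by induction that $x^{k+1}=z^k$ and

$$0<\epsilon_k(1-4\epsilon_k)\le\epsilon_{k+1}\le\epsilon_k.\tag{4.1}$$

Let $a=\mu\epsilon_k\le1/8$ and $b=\mu\psi(y^k)$. Then

$$y^k=(1-\mathrm ia)x^k,\qquad z^k=(1-ab-\mathrm ib)x^k,\qquad0\le b-a\le a^2/2.$$

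It follows that $(1-2a^2)|x^k|\le|z^k|\le|x^k|$. Hence $\epsilon_k(1-4\epsilon_k)\le\psi(z^k)\le\epsilon_k$.

The clockwise angle from $x^k$ to $y^k$ is $\arctan a$. The clockwise angle from $x^k$ to $z^k$ is

$$\beta_k=\arctan\frac b{1-ab}\in[\arctan a,\,2a].$$

For every retained index $j$, the clockwise angle from $y^j$ to $z^k$ therefore lies in $[0,2(\ell+1)\epsilon_0]\subset[0,\pi]$. Since $\widehat H_j=\{x:\langle\mathrm iy^j,x\rangle\le0\}$, this means that $z^k\in\widehat H_j$. Thus $x^{k+1}=z^k$, and (4.1) holds.

If $\sum\epsilon_k$ were finite, then $\prod(1-4\epsilon_k)$ would be positive. By (4.1), $\epsilon_k$ would stay bounded away from zero, which is a contradiction. Hence $\sum\beta_k=\infty$. The iterates remain outside the unit disc and wind around it infinitely often, by steps of angle at most $1/4$. They do not converge.

By Theorem 3.1, Algorithm 3.1 solves this problem from every initial point with bounded memory.

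## 5 Conclusion

For continuous variational inequalities in $\mathbb R^n$ with $S_D\ne\emptyset$, convergence of the whole sequence does not require a growing list of half-spaces. With $O(n^2\ln(n+1))$ stored vectors and exact auxiliary computations, one obtains convergence, a trajectory of length $O(\sqrt{n\ln(n+1)}\,D)$, and a linear rate for the best residual after an initial period. The length can be reduced to $O(\sqrt n\,D)$ with a memory bound that still depends only on $n$. We have not shown that this last length bound is attainable with polynomial memory, and we have not analyzed rounding errors or practical performance.
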